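# What Multistep Gaussian Process Dynamics Learn from Noisy States

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistep integrators allow a Gaussian process (GP) model of a vector field to be conditioned on trajectory data in closed form. The construction inserts the noisy measurements into the kernel as if they were exact states, while its error bounds assume noiseless data. We determine what the posterior converges to when the data are noisy.

With a diagonal noise covariance, the limit contains the score of the data distribution, multiplied by an explicit constant κ of the integrator. Near a periodic orbit, the learned Floquet exponents then have real part κ/h + O(h), where h is the step size. This holds for arbitrarily small noise, whatever the true exponents are. In particular, every backward differentiation formula turns an attracting limit cycle into a repelling one.

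With the exact correlated noise covariance, there is a sharp threshold in the number N of measurements. If h is polynomially smaller than $N^{-1/2}$, one Gaussian blur of the posterior mean recovers the field along the trajectory, at any fixed noise level. If h is polynomially larger, the posterior concentrates on the zero field.

## 1 Introduction

Consider a system governed by the ordinary differential equation (ODE)
$$\dot x(t)=f(x(t)),\qquad f:\mathbb R^d\to\mathbb R^d,$$
whose smooth right-hand side is unknown. One trajectory, with $|x(t)|\le R$ for all $t\ge0$, is measured with step size $0<h\le1$:
$$\hat x_n=x_n+\nu_n,\qquad x_n=x(nh),\qquad n=1,\dots,N.$$
The errors $\nu_n\sim\mathcal N(0,\sigma^2I)$ are independent, with $\sigma>0$. Different noise levels in different coordinates can be removed by rescaling.

Ensinger et al. (2024) learn $f$ by writing down a multistep formula along the data. The formula is linear in $f$, so a GP prior can be conditioned on it exactly. The resulting field is then integrated with an accurate solver.

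Noise enters this construction twice. It perturbs the regression targets, for which Ensinger et al. offer a diagonal and a correlated covariance. It also perturbs the kernel inputs, which they leave unmodeled. Both perturbations come from the same variables $\nu_n$.

We ask which vector field this procedure learns as $N$ grows. One might expect a small bias that disappears with σ, and that the correct covariance only improves efficiency. Both expectations fail. Our results are

- a formula for the limit under the diagonal covariance, with convergence of all derivatives (Theorem 1);
- a proof that the integrator, rather than the system, determines the stability of this limit (Theorems 2 and 3); and
- a sharp threshold between consistency and collapse under the correlated covariance (Theorem 4).

## 2 Technical Background

### 2.1 Gaussian Process Regression

Each coordinate $f_u$ has an independent centered GP prior with the ARD kernel
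$$k(x,y)=\sigma_f^2\exp\Big(-\sum_i\frac{(x_i-y_i)^2}{2\ell_i^2}\Big).$$
Its reproducing kernel Hilbert space (RKHS) is $H$, with norm $\|\cdot\|$. Suppose $Y=Lg+\epsilon$ is observed, where $L$ is linear and $\epsilon\sim\mathcal N(0,\lambda\Sigma)$. The posterior mean μ minimizes
$$(Y-Lg)^\top\Sigma^{-1}(Y-Lg)+\lambda\|g\|^2 .$$
The posterior variance of a bounded linear functional $\Lambda$ is
$$\lambda\sup\{\Lambda(g)^2:\ (Lg)^\top\Sigma^{-1}Lg+\lambda\|g\|^2\le1\}.\tag{1}$$
The kernel hyperparameters and $\lambda>0$ are arbitrary but fixed.

### 2.2 Numerical Integration

An $M$-step method is given by polynomials $a(\zeta)=\sum_{j=0}^Ma_j\zeta^j$ and $b(\zeta)=\sum_{j=0}^Mb_j\zeta^j$, with $a_M\ne0$. It imposes
$$\sum_ja_jx_{n+j}\approx h\sum_jb_jf(x_{n+j}).$$
We assume consistency, normalized as $a(1)=0$ and $a'(1)=b(1)=1$. The two sides then differ by $O(h^2)$. The method is *zero-stable* if the roots of $a$ lie in the closed unit disc and those on the circle are simple. Put
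$$\beta=\sum_jb_j^2,\qquad \kappa=\frac1\beta\sum_ja_jb_j .$$
Two of our theorems use the condition

**(B)** $b(\zeta)\neq0$ whenever $|\zeta|=1$.

Let $c_-$ and $c_+$ be the minimum and maximum of $|b(\zeta)|^2/\beta$ on the unit circle. Parseval's identity gives $c_-\le1\le c_+$.

## 3 Method and Results

**Setup:** Let $A,B\in\mathbb R^{(N-M)\times N}$ be the band matrices with rows $(a_0,\dots,a_M)$ and $(b_0,\dots,b_M)$. For a fixed coordinate $u$, the vectors $\mathbf x,\hat{\mathbf x},\boldsymbol\nu\in\mathbb R^N$ collect that coordinate of $x_n,\hat x_n,\nu_n$. We write $g(\hat x)=(g(\hat x_n))_n$, and similarly $g(x)$.

The multistep GP uses $Y=A\hat{\mathbf x}$ and $Lg=hBg(\hat x)$. The *diagonal model* takes $\Sigma=I$, as in the experiments of Ensinger et al. The *correlated model* takes $\Sigma=AA^\top$, which gives the exact covariance of $A\boldsymbol\nu$ when $\lambda=\sigma^2$.

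**Notation:** The density of ν is φ, and $Tg(x)=\mathbb E\,g(x+\nu)$ is the Gaussian blur of $g$. The time-$h$ flow map is Φ, and $K$ denotes any fixed ball. We write $X\preceq Y$ if $\mathbb P(X\le Y\log^cN)\to1$ for some constant $c$.

**Main idea:** Split $g(\hat x_n)$ into its mean $Tg(x_n)$ and a fluctuation. The diagonal model rewards fluctuations that cancel the noise in $Y$, and the best cancellation is $\kappa\nu_n/h$. Transverse to the data, $g$ is free to take exactly this slope. The correlated model instead sums the fluctuations along the trajectory. This produces a random walk of size $h\sqrt N$, which is either negligible or dominant.

### 3.1 The Diagonal Model

**Theorem 1 (Long-trajectory limit).** *Fix $h$ and σ, and suppose that $N^{-1}\sum_n\delta_{x_n}$ converges weakly to π. Let $X\sim\pi$, and let $p$ be the density of $\hat X=X+\nu$. For every $r$ and $K$, the posterior mean and a posterior draw of the diagonal model converge in probability, in $C^r(K)$, to*
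$$\mu_\infty(y)=\mathbb E[v(X)\mid\hat X=y]-\frac\kappa h\,\sigma^2\nabla\log p(y).\tag{2}$$
*The bounded function $v$ is given by (7) and depends neither on the kernel hyperparameters nor on λ. If $b_j$ is the only nonzero coefficient of $b$, then $v=h^{-1}\sum_ia_i\Phi^{i-j}$.*

Despite the factor $\sigma^2$, the last term is not small. By Tweedie's formula, $-\sigma^2\nabla\log p(y)=y-\mathbb E[X\mid\hat X=y]$. For small σ, this is approximately the displacement of $y$ from the support of π.

**Theorem 2 (Learned limit cycles).** *Assume (B) and $\kappa\ne0$. Let the trajectory lie on, or converge to, a periodic orbit Γ of period τ. There are a neighborhood $\mathcal U$ of Γ and constants $h_0,C$ with the following property.*

*For every $h<h_0$ with $h/\tau$ irrational, there is $\sigma_0>0$ such that, for each fixed $\sigma\in(0,\sigma_0)$, with probability tending to one as $N\to\infty$:*

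1. *the posterior mean of the diagonal model has exactly one periodic orbit in $\mathcal U$, and it lies within $Ch^2$ of Γ;*
2. *each of its $d-1$ nontrivial Floquet exponents has real part within $Ch$ of $\kappa/h$.*

*The same holds for a posterior draw.*

The orbit is thus located accurately, but its stability is unrelated to that of Γ. Reducing $h$ increases the discrepancy.

A related law holds for general attractors. Define
$$d_\sigma=\sigma^{-2}\,\mathbb E\big|X-\mathbb E[X\mid\hat X]\big|^2 .$$
Its limit as $\sigma\to0$, when it exists, is the MMSE dimension of π. Wu and Verdú (2011) relate this quantity to the information dimension.

**Theorem 3 (Learned volume growth).** *Assume (B). There are $h_0,C$, depending only on $f$, $R$ and the method, such that in Theorem 1, for all $h<h_0$ and all $\sigma>0$,*
$$\Big|\int(\operatorname{div}\mu_\infty)\,p\,dy-\vartheta\,\frac\kappa h\,(d-d_\sigma)\Big|\le C$$
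*for some $\vartheta\in[1/c_+,1/c_-]$. In particular, $\vartheta=1$ for explicit Euler and all backward differentiation formulas.*

Intuitively, each dimension that the attractor does not fill contributes a rate of order $\kappa/h$.

### 3.2 The Correlated Model

The blurred mean $T\mu$ has a closed form when σ is known. In the kernel expansion of μ, keep the coefficients, replace $\ell_i^2$ by $\ell_i^2+\sigma^2$, and multiply by $\prod_i\ell_i/\sqrt{\ell_i^2+\sigma^2}$. The space $TH$ is the ARD space with squared length scales $\ell_i^2+2\sigma^2$.

**Theorem 4 (Sharp threshold).** *Fix σ, let $h=h_N$, and use the correlated model.*

*(a) Suppose the method is zero-stable and each $f_u$ is a polynomial plus an element of $TH$. If $N^{-1}\le h\le N^{-1/2}$, then*
$$\Big(\frac1N\sum_n|T\mu(x_n)-f(x_n)|^2\Big)^{1/2}\preceq h\sqrt N .$$

*(b) For every consistent method and every $f$,*
$$\sup_K|\mu|\preceq\frac1{h\sqrt N},$$
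*and the posterior standard deviation is $\preceq1/(hN)$ uniformly on $K$. Moreover, for each $\epsilon>0$, with probability tending to one,*
$$\sup_{|x|\le R}|T\mu(x)|\le\frac{N^\epsilon}{h\sqrt N}.$$

For $h=N^{-\alpha}$, the estimator $T\mu$ is therefore consistent along the trajectory when $\frac12<\alpha\le1$. It tends to zero when $0\le\alpha<\frac12$. On a fixed time interval, its error is $N^{-1/2}$ up to logarithms. No ergodicity is required, and the trajectory may be chaotic.

All four theorems are proved in Appendix B.

## 4 Related Work

Multistep discovery was introduced by Raissi et al. (2018). It has been analyzed for exact states by Keller and Du (2021), Du et al. (2022), and Liu and Gu (2026), who also use condition (B). The GP bounds of Ensinger et al. (2024) likewise assume exact states.

Two works on learned stability are closest to ours. Lu and Tsai (2025) show, mainly on the linear test equation, that an integrator's stability region can reverse the learned damping. Their eigenvalue error tends to zero with $h$, and their noise perturbation tends to zero with σ. The error in Theorem 2 grows like $1/h$ and survives as $\sigma\to0$. Floryan (2024) shows that noise makes a linear one-step model annihilate directions without signal. This is the linear, explicit Euler counterpart of Theorem 2.

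Errors-in-variables bias in dynamics is classical (Kostelich 1992), as is the dependence of least-squares bias on differencing weights (Söderström et al. 1997). For explicit Euler, the population formula (2) is just Tweedie's formula (Efron 2011). The associated contraction is familiar from denoising autoencoders (Alain and Bengio 2014). Our results concern general multistep methods, the actual posterior, and the nonlinear flow it generates.

Messenger and Bortz (2025) identify the noise-blurred library in the dense-sampling limit of weak-form regression with a finite dictionary. The same blur appears in Theorem 4(a). Kuang and Lin (2025) remove noise bias in parametric models by instrumental variables, and Kreider et al. (2026) study weak-form kernel regression as a filter. We know of no earlier consistency or collapse theorem for the correlated multistep GP.

Our proofs adapt the leave-one-out argument of Mourtada and Rosasco (2022), the small-ball method of Mendelson (2015), and Esseen's characteristic-function approach to concentration functions.

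## 5 Examples

**Integrators:** The table lists κ for the Adams–Bashforth (AB), Adams–Moulton (AM) and backward differentiation (BDF) methods used by Ensinger et al.

| | order 1 | order 2 | order 3 |
|---|---|---|---|
| AB | −1 | −3/5 | −46/135 |
| AM | 1 | 0 | −2/5 |
| BDF | 1 | 3/2 | 11/6 |

Up to scalar factors, the polynomials $b$ of AB 2, AB 3 and AM 3 are $3\zeta-1$, $23\zeta^2-16\zeta+5$ and $5\zeta^2+8\zeta-1$. All listed methods therefore satisfy (B), except the trapezoidal rule AM 2. It has no score term in (2), and Theorems 2 and 3 do not cover it. For BDF of any order $M$, we have $b=\zeta^M$ and $\kappa=1+\frac12+\dots+\frac1M$.

**A-stable methods:** Every A-stable method satisfying (B) has $\kappa>0$ and thus learns repelling cycles. Indeed, A-stability gives $\operatorname{Re}(a/b)\ge0$ outside the unit disc, which excludes poles there and at infinity. Since $a/b$ is nonconstant, its real part cannot vanish on the whole circle. Parseval's identity gives
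$$\beta\kappa=\frac1{2\pi}\int_0^{2\pi}\big(|b|^2\operatorname{Re}(a/b)\big)(e^{i\omega})\,d\omega>0 .$$

**Systems:** Theorem 2 applies to the Van der Pol oscillator. Its cycle is learned with exponent $3/(2h)+O(h)$ by BDF 2 and $-3/(5h)+O(h)$ by AB 2. Theorem 4(a) covers this system and the Lorenz system, since both are polynomial.

## 6 Conclusion and Future Work

The noise covariance determines what a multistep GP converges to. The diagonal model acquires its transverse stability from the integrator. The correlated model is consistent after one blur under dense sampling, but collapses on long trajectories at a fixed step size.

The results are asymptotic and assume constant steps and fixed hyperparameters. They do not give the sample size at which these effects dominate. Irregular grids, marginal-likelihood training and the critical case $h\asymp N^{-1/2}$ remain open.

## Appendix A: Mathematical Details

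Constants $c,C>0$ do not depend on $N$, which is taken sufficiently large.

### A.1 Effective dimension of the kernel

Let $\mathcal B$ be the centered ball of radius $\log N$. Each $\hat x_n$ falls outside it with probability at most $e^{-c\log^2N}$. Put
$$P=\lceil\log^3N\rceil,\qquad D=\binom{P+d}{d}.$$
Let $q_g$ be the Taylor polynomial of $g$ at zero of degree $P$. We use Markov's polynomial inequality: $\sup_K|\nabla q|\le CP^2\sup_K|q|$ whenever $\deg q\le P$.

**Lemma 5.** *Fix $r$ and $K$.*

1. *For $g\in H$, we have $\|g-q_g\|_{C^r(\mathcal B)}\le N^{-20}\|g\|$.*
2. *There is a deterministic subspace $V\subset H$ of dimension at most $D$ such that every $g\perp V$ satisfies $|g|\le N^{-20}\|g\|$ on $\mathcal B$ and $|Tg|\le N^{-19}\|g\|$ on $\{|x|\le R\}$.*
3. *For $g\in H$, we have $\|g\|_{C^r(K)}\le CP^{2r+d}\|g\|_{L^2(K)}+N^{-10}\|g\|$.*

*Proof.* The squared norm is proportional to $\int|\hat g(\xi)|^2e^{\sum\ell_i^2\xi_i^2/2}d\xi$. Hence $g$ is entire, with $|g(z)|\le C\|g\|e^{C|z|^2}$. On the complex ball of radius $2\log N$, Cauchy's estimates bound the Taylor remainder by $C\|g\|e^{C\log^2N}2^{-P}$. Applying them again to the derivatives proves part 1.

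For part 2, take $V=\{g:q_g=0\}^\perp$ and use $\sup_{\mathbb R^d}|g|\le C\|g\|$ outside $\mathcal B$.

The polynomial inequality shows that $|q|\ge\frac12\sup_K|q|$ on a subset of $K$ of volume at least $cP^{-2d}$. Thus $\|q\|_{C^r(K)}\le CP^{2r+d}\|q\|_{L^2(K)}$. Apply this to $q_g$ to obtain part 3. ∎

### A.2 The population problem

Fix $h$ and σ. Let $(X_0,\dots,X_M)$ have any law Π on $\{|x|\le R\}^{M+1}$, and add independent noise to obtain $\hat X_j$. Define
$$p_\Pi(y)=\frac1\beta\sum_jb_j^2\,\mathbb E\varphi(y-X_j),\qquad Q_\Pi(g)=\mathbb E\Big|\sum_jb_jg(\hat X_j)\Big|^2 .$$

**Lemma 6.** *Uniformly in Π, we have $Q_\Pi(g)\asymp\|g\|^2_{L^2(p_\Pi)}$. The risk $\mathbb E|\sum_j(a_j\hat X_j-hb_jg(\hat X_j))|^2$ has a unique minimizer $g_\Pi\in L^2(p_\Pi)$, characterized by*
$$h\beta\,p_\Pi(y)g(y)=\sum_jb_j\,\mathbb E\Big[\varphi(y-X_j)\Big(a_jy+\sum_{i\ne j}\big(a_iX_i-hb_iTg(X_i)\big)\Big)\Big].\tag{3}$$
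*It satisfies $|\partial^\alpha g_\Pi(y)|\le C_\alpha(1+|y|)$ uniformly in Π. If $\Pi_N\to\Pi$ weakly, then $g_{\Pi_N}\to g_\Pi$ in every $C^r(K)$.*

*Proof.* Work coordinatewise. Put $s(x)=\operatorname{Var}g(x+\nu)$. Conditional independence gives
$$Q_\Pi(g)=\mathbb E\Big(\sum_jb_jTg(X_j)\Big)^2+\sum_jb_j^2\,\mathbb Es(X_j).$$
Let $\bar g$ be the average of $g$ over the unit ball. On that ball $\varphi(\cdot-x)\ge c$, so Jensen's inequality gives $(\bar g-Tg(x))^2\le Cs(x)$. Since $\sum b_j=1$, it follows that $\bar g^2\le CQ_\Pi(g)$. Also $T(g^2)\le Cs+2\bar g^2$. Together these prove the lower bound on $Q_\Pi$. The upper bound is Cauchy–Schwarz.

The risk therefore has a unique minimizer, whose norm is bounded by comparison with $g=0$. Equation (3) is its first-order condition. Since $p_\Pi(y)\ge ce^{-(|y|+R)^2/2\sigma^2}$, Cauchy–Schwarz gives $|Tg_\Pi|\le C$ on $\{|x|\le R\}$.

Equation (3) now expresses $g_\Pi(y)$ as an average of affine functions of $y$ with bounded coefficients, under a measure tilted by $e^{y\cdot X_j/\sigma^2}$. Differentiating the tilt produces covariances with the bounded variable $X_j$. This proves the derivative bounds.

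By Arzelà–Ascoli, every subsequence of $g_{\Pi_N}$ has a further subsequence converging locally with all derivatives. The limit grows at most linearly and satisfies (3) for Π, so it equals $g_\Pi$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Let $\Pi_N$ be the empirical law of the windows $(x_n,\dots,x_{n+M})$. It converges to the law Π of $(X,\Phi X,\dots,\Phi^MX)$. Put $g_N=g_{\Pi_N}$ and $\mu_\infty=g_\Pi$. By Lemma 6, it suffices to compare the posterior with $g_N$ and to identify $\mu_\infty$.

**Step 1: The empirical norm.** Set
$$\xi_n=h\sum_jb_jk(\hat x_{n+j},\cdot),\qquad G=\sum_n\xi_n\otimes\xi_n,\qquad\bar G=\mathbb EG .$$
Splitting traces over $V$ and $V^\perp$ gives
$$\mathbb E\operatorname{tr}G(G+I)^{-1}\le D+1,\qquad\operatorname{tr}\bar G(\bar G+I)^{-1}\le D+1.\tag{4}$$
Let $G_n$ omit the terms with index within $M$ of $n$. It is independent of $\xi_n$, and $G_n+I\le G+I\le C(G_n+I)$. Hence
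$$\mathbb E\operatorname{tr}\bar G(G+I)^{-1}\le\sum_n\mathbb E\langle\xi_n,(G_n+I)^{-1}\xi_n\rangle\le C\,\mathbb E\operatorname{tr}G(G+I)^{-1}\le CD .$$
Write $\|g\|_G^2=\langle g,(G+I)g\rangle$. Lemma 6 gives $\langle g,\bar Gg\rangle\ge cN\|g\|^2_{L^2(K)}$. With Lemma 5, we obtain simultaneously for all $g\in H$
$$\langle g,(\bar G+I)g\rangle\preceq\|g\|_G^2,\qquad\|g\|_{C^r(K)}\preceq N^{-1/2}\|g\|_G.\tag{5}$$
By (1), each fixed derivative has posterior variance $\preceq1/N$, uniformly on $K$. Sobolev embedding shows that a draw minus μ tends to zero in every $C^r(K)$.

**Step 2: An approximant in $H$.** Let $\omega=\log^{1/4}N$. Cut $g_N$ off smoothly between radii ω and $2\omega$. Each fixed derivative of the result is $O(\omega)$. Convolve it with $\omega^d\psi(\omega\,\cdot)$, where $\hat\psi$ is smooth, compactly supported and equal to one near zero. Call the result $g_0$.

The Fourier formula for the norm gives $\|g_0\|\le e^{C\omega^2}\le N^{1/4}$. All moments of ψ of positive order vanish. Taylor's formula and the Gaussian tails of $p_{\Pi_N}$ therefore show that
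$$\epsilon_N=\|g_0-g_N\|_{C^r(K)}+\|g_0-g_N\|_{L^2(p_{\Pi_N})}$$
decays faster than every negative power of $\log N$.

**Step 3: The posterior mean.** Put $\Delta=Y-Lg_N$ and $\Xi=\sum_n\Delta_n\xi_n$. The first-order condition for $g_N$ gives $\mathbb E\Xi=0$. The summands are $M$-dependent, and $|\Delta_n|\le C(1+\sum_j|\hat x_{n+j}|)$. Thus (4) gives
$$\mathbb E\|(\bar G+I)^{-1/2}\Xi\|^2\le(2M+1)\sum_n\mathbb E\big[\Delta_n^2\langle\xi_n,(\bar G+I)^{-1}\xi_n\rangle\big]\le CD\log^2N.\tag{6}$$
The normal equation reads
$$(G+\lambda I)(\mu-g_0)=\Xi+\sum_n\big(L(g_N-g_0)\big)_n\xi_n-\lambda g_0 .$$
Pair it with $\mu-g_0$, and use (5), (6) and $\mathbb E|L(g_N-g_0)|^2\le CN\epsilon_N^2$. This yields
$$\|\mu-g_0\|_G\preceq1+\sqrt N\epsilon_N+N^{1/4}.$$
By (5), $\mu-g_N\to0$ in $C^r(K)$ in probability.

**Step 4: The formula.** The measure π is Φ-invariant, so $Ug=g\circ\Phi$ is unitary on $L^2(\pi)$. The contraction $T:L^2(p)\to L^2(\pi)$ has adjoint $T^*g(y)=\mathbb E[g(X)\mid\hat X=y]$. Put
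$$S=\mathrm{id}-T^*\mathrm{id}=-\sigma^2\nabla\log p,\qquad W=\beta^{-1}b(U)^*b(U)-I .$$
In (3), we have $X_i=\Phi^{i-j}X_j$ and $p_\Pi=p$. Adding and subtracting $a_jX_j$ gives
$$\mu_\infty=T^*v+\frac\kappa hS,\qquad v=\frac1{h\beta}b(U)^*a(U)\,\mathrm{id}-WT\mu_\infty.\tag{7}$$
If $b$ is a monomial, then $W=0$. ∎

### B.2 Proofs of Theorems 2 and 3

Modify $f$ outside a larger ball so that it has compact support. This does not change the data.

By (B), $a/b=\sum_{j\in\mathbb Z}c_j\zeta^j$ on the unit circle, with exponentially decaying coefficients. Consistency gives $\sum c_j=0$ and $\sum jc_j=1$. Define
$$f_h=\frac1h\sum_jc_j(\Phi^j-\mathrm{id}).$$
Since $\operatorname{Lip}(\Phi^j-\mathrm{id})\le e^{C|j|h}-1$, the Lipschitz constant of $f_h$ is uniformly bounded for small $h$.

We have $a(U)\,\mathrm{id}=h\,b(U)f_h$. With $\mathcal H=I+T^*WT$, equation (7) becomes
$$v=f_h+W(f_h-T\mu_\infty),\qquad\mathcal H\mu_\infty=T^*(I+W)f_h+\frac\kappa hS.\tag{8}$$
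The spectrum of $W$ lies in $[c_--1,c_+-1]$, an interval containing zero. Since $\|T\|\le1$, it follows that $c_-I\le\mathcal H\le c_+I$.

**Proof of Theorem 3.** By (8),
$$\mathcal H(\mu_\infty-f_h)=\frac\kappa hS+(T^*f_h-f_h)+T^*W(f_h-Tf_h).$$
The last two terms have norm at most $C\sigma$ in $L^2(p)$, by the Lipschitz bound. Since $S=\mathbb E[\nu\mid\hat X=\cdot\,]$, we have $\|S\|^2_{L^2(p)}=\sigma^2(d-d_\sigma)$. Integration by parts gives $\int(\operatorname{div}g)\,p=\sigma^{-2}\langle S,g\rangle_{L^2(p)}$, and this is $O(1)$ for $g=f_h$. Therefore
$$\int(\operatorname{div}\mu_\infty)\,p=\frac\kappa{h\sigma^2}\langle S,\mathcal H^{-1}S\rangle_{L^2(p)}+O(1).$$
The bounds on $\mathcal H$ finish the proof. ∎

**Proof of Theorem 2.** Parametrize Γ by time, as $\gamma(\theta)$ with $\theta\in\mathbb R/\tau\mathbb Z$. Every weak limit of the empirical measures is supported on Γ and invariant under an irrational rotation. Theorem 1 therefore applies, with π uniform in θ.

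**Step 1: The small-noise limit.** Fix $h$. In a thin closed tube $\mathcal U$, each $y$ has a unique nearest point $\gamma(\theta(y))$, and this minimum of the squared distance is nondegenerate. Laplace's method with parameter $y$ gives, uniformly on $\mathcal U$:

- the density of the phase given $\hat X=y$ is $O(1/\sigma)$;
- the conditional variance of $X$ is $O(\sigma^2)$;
- $T^*\psi=\psi(\gamma(\theta(\cdot)))+O(\sigma^2)$ in $C^1$, for every smooth ψ on Γ.

Taylor expansion in ν then gives $TT^*\psi=\psi+O(\sigma^2)$ on Γ, because leaving the tube has exponentially small probability. Consequently $F_\sigma=T^*f_h+(\kappa/h)S$ satisfies $TF_\sigma=f_h+O(\sigma^2)$ on Γ.

By (8),
$$\mathcal H(\mu_\infty-F_\sigma)=T^*W(f_h-TF_\sigma).$$
So $\|\mu_\infty-F_\sigma\|_{L^2(p)}=O(\sigma^2)$. The first identity in (8) now shows that $w=v-f_h$ has norm $O(\sigma^2)$ in $L^2(\pi)$. Hence $\mathbb E[|w(X)|^2\mid\hat X=y]=O(\sigma^3)$ on $\mathcal U$.

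We have $\mu_\infty-F_\sigma=T^*w$, and
$$\nabla T^*w(y)=\sigma^{-2}\operatorname{Cov}(w(X),X\mid\hat X=y)=O(\sigma^{1/2}).$$
As $\sigma\to0$, the field $\mu_\infty$ thus converges in $C^1(\mathcal U)$ to
$$F(y)=f_h(\gamma(\theta(y)))+\frac\kappa h\big(y-\gamma(\theta(y))\big).$$

**Step 2: The flow of $F$.** The normal bundle of Γ is orientable, so it has a periodic orthonormal frame $E(\theta)$. Write $y=\gamma(\theta)+E(\theta)\eta$ with $|\eta|\le\eta_0$. On Γ we have $f_h=\gamma'+O(h)$. Projecting $\dot y=F(y)$ onto $\gamma'$ and $E$ gives
$$\Theta:=\frac{dt}{d\theta}=\frac{|\gamma'|^2+\gamma'\cdot E'\eta}{\gamma'\cdot f_h},\qquad\frac{d\eta}{d\theta}=\Theta\Big(\frac\kappa h\eta+E^\top f_h\Big)-E^\top E'\eta .$$
Here $f_h$ is evaluated at $\gamma(\theta)$. We have $\Theta=1+O(h+|\eta|)$ and $E^\top f_h=O(h)$, and $E^\top E'$ is skew-symmetric. The η-Jacobian of the second equation therefore has symmetric part
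$$\frac\kappa h\Theta I+O(|\eta|/h+h).\tag{9}$$

Choose $\eta_0$ small, independently of $h$, and then choose $h_0$ small. Reverse time if $\kappa>0$. Then $|\eta|$ strictly decreases on $Ch^2\le|\eta|\le\eta_0$, and (9) makes the return map a contraction of the disc. There is thus exactly one periodic orbit in the tube, and on it $|\eta|\le Ch^2$.

Return to the original time direction. Along this orbit, (9) equals $(\kappa/h)\Theta I+O(h)$. Its period is $\tau'=\int\Theta\,d\theta=\tau+O(h)$. Hence the logarithm of the modulus of each nontrivial multiplier is $\kappa\tau'/h+O(h)$.

For fixed $h$, these inequalities persist with doubled constants for all fields sufficiently close to $F$ in $C^1(\mathcal U)$. Step 1 and Theorem 1 complete the proof. ∎

### B.3 Proof of Theorem 4

Since $y^\top(AA^\top)^{-1}y=\min\{|e|^2:Ae=y\}$, the posterior mean is part of the pair $(\mu,z)$ that solves
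$$\min_{g,z}\ |\hat{\mathbf x}-z|^2+\lambda\|g\|^2\quad\text{subject to}\quad Az=hBg(\hat x).\tag{10}$$
Constants in this section are also independent of $h$.

#### Consistency: part (a)

Put $t_N=Nh\in[1,\sqrt N]$.

**Step 1: A comparison function.** There is $g_0\in H$ with $\|g_0\|\preceq1$ and $|Tg_0-f_u|\le N^{-10}$ on $\{|x|\le R\}$. This is immediate for the part of $f_u$ in $TH$. Gaussian convolution is bijective on polynomials, so the polynomial part equals $T\int k(\cdot,y)q(y)\,dy$ for some polynomial $q$. Restricting the integral to $\mathcal B$ gives the required function.

The elements $\varepsilon_n=k(\hat x_n,\cdot)-\mathbb Ek(\hat x_n,\cdot)$ of $H$ are independent, centered and bounded. Write
$$\varepsilon(g)=(\langle g,\varepsilon_n\rangle)_n=g(\hat x)-Tg(x).$$

**Step 2: The fitted path.** Let $Z$ be the right inverse of $A$ that uses zero starting values. Zero-stability makes its entries uniformly bounded. Put
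$$z_0=\mathbf x+Z\big(hBg_0(\hat x)-A\mathbf x\big).$$
The pair $(g_0,z_0)$ is feasible. The bracket equals $hB\varepsilon(g_0)+O(h^2)$ entrywise, so
$$\mathbb E|z_0-\mathbf x|^2\le CN(Nh^2\|g_0\|^2+N^2h^4)\preceq t_N^2 .$$
Optimality in (10) gives
$$|z-\mathbf x|^2+\lambda\|\mu\|^2\le|z_0-\mathbf x|^2+\lambda\|g_0\|^2+2\langle\boldsymbol\nu,z-z_0\rangle.\tag{11}$$

Let $g=\mu-g_0$. By Lemma 5, up to an error of norm $N^{-10}\|g\|$,
$$z-z_0=z'+hZB\varepsilon(g).$$
Here $z'$ lies in the deterministic space $\ker A+\{hZB\,Tg'(x):g'\in V\}$, of dimension at most $D+M$. Projecting $\boldsymbol\nu$ onto this space gives $|\langle\boldsymbol\nu,z'\rangle|\preceq|z'|$.

The operator $g\mapsto hZB\varepsilon(g)$ has expected squared Hilbert–Schmidt norm at most $Ct_N^2$. Furthermore,
$$\mathbb E\Big\|h\sum_{n,j}(ZB)_{nj}\,\boldsymbol\nu_n\varepsilon_j\Big\|\le Ct_N .$$
Indeed, the $N$ diagonal terms contribute $O(hN)$. Two off-diagonal terms are orthogonal in expectation unless they have the same unordered index pair, so their sum has second moment $O(h^2N^2)$.

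Together these bounds give $|\langle\boldsymbol\nu,z-z_0\rangle|\preceq|z-z_0|+t_N\|g\|$. Inserting this into (11) yields
$$|z-\mathbf x|+\|\mu\|\preceq t_N.\tag{12}$$

**Step 3: An inverse inequality along the trajectory.** Define
$$e(t)=(f_u-T\mu)(x(t)),\qquad\chi(t)=\min(t,1,t_N-t).$$
Partition $[0,t_N]$ into intervals $I$ of length between 1 and 2, and set
$$\mathcal E^2=\frac1{t_N}\sum_I\|e\|^2_{C^1(I)} .$$
Since $f$ is entire and the trajectory is bounded, $x$ has a uniformly bounded holomorphic extension to a neighborhood of $[0,t_N]$ of fixed width. By (12), $|e|\le N$ there with probability tending to one.

Bernstein's theorem on geometric approximation of analytic functions now puts $e$ within $N^{-10}$, in $C^1(I)$, of a polynomial of degree $P$. That polynomial exceeds half its maximum modulus on a subinterval of length $cP^{-2}$, over which $\int\chi\ge cP^{-4}$. The polynomial inequality gives
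$$\|e\|^2_{C^1(I)}\le CP^8\Big(\int_I\chi e^2+N^{-20}\Big).$$

Let $\mathbf e=(e(nh))_{n\le N}$ and $\psi=(\chi(nh)e(nh))_{n\le N-M}$. Since $\sum b_j=1$, Riemann summation gives
$$N^{-1}\langle\psi,B\mathbf e\rangle=t_N^{-1}\int\chi e^2+O(h\mathcal E^2).$$
The error can be absorbed because $hP^8\to0$. Using also $\sum a_j=0$ and the vanishing of χ at both ends, we obtain
$$\mathcal E^2\preceq\frac{|\langle\psi,B\mathbf e\rangle|}N+N^{-20},\qquad|\psi|\le|\mathbf e|\le C\sqrt N\mathcal E,\qquad|A^\top\psi|\le Ch\sqrt N\mathcal E.\tag{13}$$

**Step 4: From the path to the field.** The constraint in (10) gives, entrywise,
$$B\mathbf e=h^{-1}A(\mathbf x-z)+B\varepsilon(\mu)+O(h).$$
Pair this with ψ. By (12) and (13), the first and third terms contribute $\preceq\sqrt N\mathcal E\,t_N$.

By Lemma 5, ψ is within $N^{-15}$ of a deterministic space of dimension at most $D+1$. The operator $g\mapsto B\varepsilon(g)$, projected onto this space, has expected squared Hilbert–Schmidt norm $O(D)$. The second term therefore contributes $\preceq(\sqrt N\mathcal E+N^{-10})t_N$.

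Thus $\mathcal E^2\preceq\mathcal E\,h\sqrt N+N^{-10}$, and so $\mathcal E\preceq h\sqrt N$. The bound on $|\mathbf e|$ in (13) proves (a). ∎

#### Collapse: part (b)

We prove the bounds on $\sup_K|g|$ and $Tg$ simultaneously for all feasible pairs with
$$|z|+\|g\|\le\sqrt N\log N.\tag{14}$$
Comparison with $(0,0)$ shows that the minimizer of (10) satisfies (14) with probability tending to one. The variance bound then follows from (1) by rescaling.

**Step 1: Small block sums.** Take $J=D^2$ disjoint blocks of $m=\lfloor N/J\rfloor$ consecutive indices. In each block, let ψ be a symmetric tent of height one on the first $m-M$ indices, and put $w=B^\top\psi$.

Then $w$ is supported in the block, $w_n=\psi_n+O(1/m)$, and $|A^\top\psi|\le Cm^{-1/2}$. In particular, $|w_n|\le2$, $\sum w_n\ge m/3$, and at least $m/3$ weights exceed $1/2$.

For block $i$, define $L_i(g)=\sum_nw_ng(\hat x_n)$. Feasibility gives $hL_i(g)=\langle A^\top\psi,z\rangle$. If all data lie in $\mathcal B$, then (14) and Lemma 5 imply
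$$\max_i|L_i(q_g)|\le t_*:=D\log^2N/h .$$

**Step 2: From observed sums to probabilities.** The $L_i$ are independent random functionals on the $D$-dimensional space of polynomials of degree at most $P$. The $2J$ hyperplanes $L_i(q)=\pm t_*$ produce at most $(4J+1)^D$ sign patterns. Symmetrization and the sub-Gaussian maximal inequality, neither of which needs identical distributions, give
$$\mathbb E\sup_q\Big|\frac1J\sum_i\Big(\mathbf 1\{|L_i(q)|>t_*\}-\mathbb P(|L_i(q)|>t_*)\Big)\Big|\le C\sqrt{\frac{D\log J}J}\to0 .$$
With probability tending to one, every $q_g$ from Step 1 therefore belongs to the deterministic set of polynomials $q$ satisfying
$$\mathbb P(|L_i(q)|>t_*)\le\tfrac1{300}\quad\text{for some }i.\tag{15}$$
Fix such a polynomial and such a block.

**Step 3: The polynomial is nearly constant.** Put
$$s_0=\frac1{300t_*},\qquad\delta=\frac{P^{2d}}{\sqrt m},\qquad\phi_n(s)=\mathbb Ee^{\mathrm isw_nq(\hat x_n)},\qquad\rho_n=1-|\phi_n|^2 .$$
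For $0\le s\le s_0$, (15) gives $|\prod_n\phi_n(s)-1|\le0.01$. Hence $\sum_n\rho_n(s)\le0.03$.

Enlarge $K$ to a centered ball with $\mathbb P(\hat x_n\in K)\ge1/2$ for all $n$. Let $\omega=\max_Kq-\min_Kq$. By the polynomial inequality, $q$ is within $\omega/4$ of each extreme on a subset of $K$ of volume at least $cP^{-2d}$. The density of $\hat x_n$ is bounded below on $K$.

For an independent copy $\hat x_n'$,
$$\rho_n(s)=\mathbb E\big[1-\cos\big(sw_n(q(\hat x_n)-q(\hat x_n'))\big)\big].$$
We also have the elementary bound
$$\frac1{s_0}\int_0^{s_0}(1-\cos sy)\,ds\ge c\min(1,s_0^2y^2).\tag{16}$$
Summing over the indices with $w_n>1/2$ gives $mP^{-4d}\min(1,s_0^2\omega^2)\le C$. Since $\delta\to0$, this means $s_0\omega\le C\delta$.

**Step 4: The constant is small.** The number $\rho_n$ is the variance of $e^{\mathrm isw_nq(\hat x_n)}$. Restricting to the event $\hat x_n\in K$ shows that
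$$\big|\phi_n(s)e^{-\mathrm isw_nq(0)}-1\big|\le\sqrt{2\rho_n(s)}+C\delta\le\tfrac12.\tag{17}$$
By continuity from $s=0$, principal logarithms satisfy
$$\operatorname{Log}\prod_n\phi_n(s)=\mathrm isq(0)\sum_nw_n+\sum_n\operatorname{Log}\big(\phi_n(s)e^{-\mathrm isw_nq(0)}\big).$$
At $s=s_0$, (17) and Cauchy–Schwarz yield $s_0|q(0)|m\le C(\sqrt m+m\delta)$. Therefore
$$\sup_K|q|\le C\delta/s_0\preceq\frac1{h\sqrt N}.\tag{18}$$
Lemma 5 transfers this bound from $q=q_g$ to $g$.

**Step 5: The blur.** By (17) and (18),
$$\mathbb E|e^{\mathrm isw_nq(\hat x_n)}-1|^2\le C(\rho_n(s)+\delta^2).$$
Sum over the block and apply (16). For some index $n$, the function $\Psi=\min(1,s_0^2q^2)$ then satisfies $T\Psi(x_n)\le C\delta^2$.

Distinguishing the cases $s_0|q|\le1$ and $s_0|q|>1$ gives, on $\mathcal B$,
$$|g|\le\sqrt\Psi/s_0+C\|g\|\Psi+N^{-10}.$$
For $|x|\le R$ and $|y|\le\log^{2/3}N$, we have $\varphi(y-x)\le N^{o(1)}\varphi(y-x_n)$. The remaining Gaussian mass decays faster than every power of $N$. Using (14) and $h\le1$, we conclude that
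$$\sup_{|x|\le R}|Tg(x)|\le N^{o(1)}\big(\delta/s_0+\sqrt N\delta^2\big)+N^{-9}\le\frac{N^{o(1)}}{h\sqrt N}.\qquad∎$$
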